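# Lower Bounds on Parallel Rounding in a Matroid Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal M$ be a matroid on $n$ elements, let $y$ be a point of its polytope, and let $f$ be a monotone submodular function with multilinear extension $F$. Pipage rounding and swap rounding turn $y$ into an independent set of expected value at least $F(y)$, by a long sequence of exchanges. We show that in the oracle model this step cannot be made highly parallel. With polynomially many queries, reaching $(1-\epsilon)F(y)$ takes $\Omega(\min\{1/\epsilon,(n/\log n)^{1/3}\})$ rounds when $\epsilon$ is below an absolute constant. This holds even if $\mathcal M$ has a rank oracle, $f$ is a matroid rank function, and $y$ is an optimal fractional solution given as the average of two bases.

The same bound holds for deciding approximately whether the all-halves vector lies in the polytope of a single matroid. It also holds for preserving the marginals of $y$ within a factor $1-\epsilon$ when no decomposition of $y$ is given. For these two problems we give an algorithm with $O(\epsilon^{-1}\log^2(n/\epsilon))$ rounds of rank queries. This is optimal up to the logarithmic factor when $\epsilon$ is at least a large constant times $(\log n/n)^{1/3}$.

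## 1 Introduction

We study the rounding step of algorithms for $\max_{S\in\mathcal I}f(S)$, where $\mathcal M=(N,\mathcal I)$ is a matroid and $f:2^N\to\mathbb R^+$ is monotone and submodular. Let $P(\mathcal M)$ be the convex hull of the independent sets. For $y\in[0,1]^N$, let $F(y)$ be the expected value of $f$ on a set that contains each element $e$ independently with probability $y_e$.

**Lossless rounding:** Calinescu, Chekuri, Pál and Vondrák [5] obtained a $(1-1/e)$-approximation when $f$ is a sum of weighted rank functions. They solve a linear program and round its solution $y$ to an independent set of value at least $F(y)$, adapting the pipage rounding of Ageev and Sviridenko [1]. The same step is used in their later algorithm for all monotone submodular functions [6]. Swap rounding [10] gives this guarantee in expectation, starting from a decomposition of $y$ into bases. In randomized form, both methods also preserve marginals, that is, $\Pr[e\in S]=y_e$. Both change two coordinates at a time.

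**Rounds of queries:** A parallel algorithm submits its oracle queries in batches, called *rounds*. The ratio $1-1/e-\epsilon$ can be reached with $\mathrm{poly}(\log n,1/\epsilon)$ rounds of queries to $f$ [2, 9, 12]. This count leaves out the rounding step, which needs to query only the matroid. Chekuri and Quanrud [8, 9] discuss rounding in parallel and observe that it is easy for simple partition matroids. We ask whether it is possible for every matroid.

**Earlier lower bounds:** Karp, Upfal and Wigderson [14] showed that finding a base with a membership oracle takes $\Omega((n/\log n)^{1/3})$ rounds of polynomially many queries. A rank oracle removes this obstacle, since it yields a maximum-weight base in one round. The work closest to ours is by Chakrabarty, Chen and Khanna [7]. They proved a bound of $\tilde\Omega(n^{1/3})$ rounds for submodular minimization and for the intersection of two matroids given by rank oracles. For the latter problem $O(n^{2/3})$ rounds suffice [4]. These lower bounds concern algorithms that start with no solution, whereas a rounding algorithm already holds a fractional one.

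Our main result is that an optimal fractional solution does not remove the need for many rounds. Theorems 1 and 2 assume that
$$n\ge2\qquad\text{and}\qquad(\ln n/n)^{1/3}\le\epsilon\le1/2000.\tag{1}$$
They concern randomized algorithms that work on all instances with at most $n$ elements and make at most $\exp(\epsilon^3n)$ queries in total. Computation between rounds is unrestricted.

**Theorem 1.** *Assume (1). An algorithm is given a rank oracle for a transversal matroid $\mathcal M$, a value oracle for the rank function $f$ of a laminar matroid, and two bases $B_1,B_2$ of $\mathcal M$. Let $y=\frac12(\mathbf 1_{B_1}+\mathbf 1_{B_2})$. If the algorithm makes at most $\exp(\epsilon^3n)$ queries and returns an independent set $S$ with $\mathbf E[f(S)]\ge(1-\epsilon)F(y)$, then it needs at least $\lfloor1/(2000\epsilon)\rfloor$ rounds. This holds even if $y$ is promised to be optimal for the linear program of [5].*

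Taking $\epsilon=(d\ln n/n)^{1/3}$ for a constant $d\geq1$ shows that lossless rounding with $n^d$ queries needs $\Omega((n/\log n)^{1/3})$ rounds. The theorem also rules out $\mathrm{polylog}(n/\epsilon)$ rounds of polynomially many queries.

When no decomposition of $y$ is supplied, a single matroid is already hard. Let $\mathbf{\frac12}$ denote the vector whose entries all equal $1/2$.

**Theorem 2.** *Assume (1). With at most $\exp(\epsilon^3n)$ queries to a rank oracle for a transversal matroid $\mathcal M$, each of the following tasks needs at least $\lfloor1/(2000\epsilon)\rfloor$ rounds.*

*(a) Distinguish, with success probability $2/3$, the case that $N$ is the disjoint union of two bases from the case that $(1-\epsilon)\mathbf{\frac12}\notin P(\mathcal M)$.*

*(b) Given that $\mathbf{\frac12}\in P(\mathcal M)$, return an independent set $S$ with $\Pr[e\in S]\ge(1-\epsilon)/2$ for all $e$.*

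Part (a) gives a bound of $\Omega((n/\log n)^{1/3})$ rounds for testing membership in a matroid polytope with polynomially many queries. It also shows that the bound of [7] for matroid intersection holds when the second matroid is the dual of the first. We are not aware of an earlier polynomial lower bound on rounds for testing or rounding a point of one matroid polytope with a rank oracle.

The dependence on $\epsilon$ in Theorem 2 is the right one.

**Theorem 3.** *Given $0<\epsilon<1$, a rank oracle for a matroid $\mathcal M$ on $n\ge2$ elements, and $y\in P(\mathcal M)$, one can sample an independent set $S$ with $\Pr[e\in S]\ge(1-\epsilon)y_e$ for all $e$, using $\mathrm{poly}(n/\epsilon)$ queries in $O(\epsilon^{-1}\log^2(n/\epsilon))$ rounds.*

The usual approximate decompositions, obtained by repeated linear optimization, use a number of steps quadratic in $1/\epsilon$; see [15]. Theorem 3 does need the rank oracle. With the membership oracle assumed in [5], even rounding within a constant factor is slow.

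**Theorem 4.** *Fix $0<\alpha\le1$ and $d\ge1$. An algorithm is given a membership oracle for a matroid $\mathcal M$ on at most $n$ elements with $\mathbf{\frac12}\in P(\mathcal M)$. If it makes at most $n^d$ queries and finds an independent set of size at least $\alpha|N|/2$ with probability at least $1/2$, then it needs $\Omega((n/\log n)^{1/3})$ rounds.*

As in [14, 7], we hide a partition of the ground set into layers, of which each round reveals only a constant number. Constraints on a chain of sets are not enough for our purpose. If $y$ satisfies them, then an independent sample from $y$ violates them by only $O(\sqrt n)$ in expectation.

The new ingredient is a set of pairs in each layer that become parallel once the earlier layers are contracted. The pairs cost the fractional solution nothing. An algorithm that has not learned them picks both members of many pairs, and must make room by leaving the earlier layers underfilled.

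### 1.1 Preliminaries

We write $r_{\mathcal M}$ for the rank function of $\mathcal M$, and $y(T)=\sum_{e\in T}y_e$. In a *transversal matroid* each element is adjacent to some *slots*, and a set is independent if it can be matched to distinct slots. By the deficiency form of Hall's theorem,
$$|S|-r_{\mathcal M}(S)=\max_{X\subseteq S}\big(|X|-\#\{\text{slots adjacent to }X\}\big).\tag{2}$$

Given a chain $Z_0\supseteq\dots\supseteq Z_L=\emptyset$ and integers $k_t\ge0$ with $k_L=0$, the constraints $|S\cap Z_t|\le k_t$ define a laminar matroid on $Z_0$. Its rank function is $\min_t(k_t+|S\setminus Z_t|)$. See [18] for these facts.

When $f$ is the rank function of a matroid $\mathcal X$, the linear program of [5] is
$$\max\{x(N):x\le y,\ x\in P(\mathcal X),\ y\in P(\mathcal M)\}.$$

We use Hoeffding's inequality [13]. If $X$ counts the marked items among $m$ items drawn uniformly without replacement, or the successes in $m$ independent trials, then $\Pr[|X-\mathbf EX|>s]\le2\exp(-2s^2/m)$.

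## 2 Hidden Layer Framework

All our lower bounds use the same random ground set. Given $n$ and $\epsilon$ satisfying (1), put
$$L=4\Big\lfloor\frac1{2000\epsilon}\Big\rfloor,\qquad\gamma=\Big\lfloor\frac n{50L^3}\Big\rfloor,\qquad h=25\gamma L^2,\qquad\sigma=\frac{\gamma L}{20}.$$
For $0\le t\le L$ let $\Gamma_t=\gamma t(L-t)$. The largest of these integers is $\Gamma=\Gamma_{L/2}=h/100$. The definitions give
$$L\ge4,\qquad\epsilon L\le\frac1{500},\qquad\gamma\ge10^6\epsilon^3n\ge10^6,\qquad\frac\sigma h=\frac1{500L},\qquad2hL\le n.$$

**Layers, sides and pairs:** Take a ground set $N$ of $2hL$ elements, and a uniformly random bijection from $N$ to the *positions* $(t,j,s)\in[L]\times\{1,2\}\times[h]$. The elements with first coordinate $t$ form the *layer* $N_t$. Those with second coordinate $j$ form the *side* $B_j$. Put $A_t=N_1\cup\dots\cup N_t$, with $A_0=\emptyset$.

For $s\le h/2$, the elements in positions $(t,1,s)$ and $(t,2,s)$ form a *pair* of layer $t$. The remaining elements are *unpaired*. Let $\pi_t(S)$ be the number of pairs of layer $t$ contained in $S$, and let $\pi_{L+1}(S)=0$.

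**Stages:** At stage $i$, the first $i$ and the last $i$ layers are *exposed* and the others are *hidden*. The information $\mathcal F_i$ specifies the element in every position of the exposed layers. We use two settings. With *known sides*, $\mathcal F_i$ also includes the sets $B_1,B_2$. With *unknown sides*, it does not.

**Typical sets:** Fix a stage $0\le i<L/4$ and let $U$ be the union of the hidden layers. For $S\subseteq N$ and $j=1,2$, put $p_j=|S\cap U\cap B_j|/|U\cap B_j|$. We call $S$ *typical at stage $i$* if, for every hidden layer $t$ and both $j$,
$$\big||S\cap N_t\cap B_j|-p_jh\big|\le\sigma\qquad\text{and}\qquad\big|\pi_t(S)-p_1p_2h/2\big|\le\sigma.\tag{3}$$
With unknown sides we require in addition that
$$|p_1-p_2|\le1/(10L).\tag{4}$$

**Lemma 1.** *In either setting, conditioned on $\mathcal F_i$, a fixed set $S$ fails to be typical at stage $i$ with probability at most $n\exp(-100\epsilon^3n)$.*

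*Proof.* For (3), condition on the sides as well. This fixes $p_1$ and $p_2$, and the hidden elements of the two sides are placed uniformly and independently. Each instance of the first inequality fails with probability at most $2\exp(-2\sigma^2/h)$.

Let $X$ count the pairs of layer $t$ whose member in $B_1$ lies in $S$. It arises from $h/2$ draws without replacement and has mean $p_1h/2$. Given the placement of $B_1$, the number $\pi_t(S)$ arises from $X\le h/2$ draws and has mean $p_2X$. Each of these two counts deviates by more than $\sigma/2$ with probability at most $2\exp(-\sigma^2/h)$. If neither does, the second inequality holds. Since $\sigma^2/h=\gamma/10^4$, condition (3) fails with probability at most $8L\exp(-\gamma/10^4)$.

With unknown sides, $U\cap B_1$ is a uniformly random half of $U$, of size at least $hL/2$. The mean of $p_1$ is $|S\cap U|/|U|=(p_1+p_2)/2$. Hence (4) fails with probability at most $2\exp(-h/(400L))=2\exp(-\gamma L/16)$.

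The total is at most $10L\exp(-\gamma/10^4)\le n\exp(-100\epsilon^3n)$. ∎

A *surrogate* for an oracle is a sequence of functions on $2^N$, one for each stage $i<L/4$, with two properties. The function for stage $i$ is determined by $\mathcal F_{i+1}$, and it agrees with the oracle on all sets typical at stage $i$. In the *surrogate run* of an algorithm, the queries of round $i+1$ are answered by the function for stage $i$.

**Lemma 2.** *Suppose that an algorithm has input determined by $\mathcal F_0$, uses $k<L/4$ rounds, and makes at most $\exp(\epsilon^3n)$ queries to oracles that have surrogates. With probability at least $9/10$, every query of round $i+1$ of the surrogate run is typical at stage $i$, for all $i<k$, and any output set is typical at stage $k$. On this event the true run equals the surrogate run.*

*Proof.* Fix the random bits of the algorithm, and stop the surrogate run if it tries to exceed either limit. By induction, its queries in round $i+1$ are determined by $\mathcal F_i$, and its output is determined by $\mathcal F_k$. By Lemma 1, the expected number of these sets that are not typical at their stage is at most $(\exp(\epsilon^3n)+1)\,n\exp(-100\epsilon^3n)$. This is below $1/10$ because $\epsilon^3n\ge\ln n\geq1$. If all the sets are typical, the two runs receive the same answers in every round. ∎

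We obtain surrogates from the concavity of $\Gamma_t$.

**Lemma 3.** *Let $0\le a<b\le L$ with $b-a\ge L/2$. Suppose that the numbers $z_a,\dots,z_b$ and $\theta$ satisfy*
$$\big|z_t-z_{t-1}+\Gamma_t-\Gamma_{t-1}-\theta\big|\le4\sigma\qquad(a<t\le b).$$
*Then $z_t\le\max\{z_a,z_b\}$ for all $a\le t\le b$.*

*Proof.* Let $a<t<b$. Summing the hypothesis on each side of $t$ gives
$$\frac{z_t-z_a}{t-a}\le\theta-\gamma(L-a-t)+4\sigma,\qquad\frac{z_b-z_t}{b-t}\ge\theta-\gamma(L-t-b)-4\sigma.$$
The second bound exceeds the first by $\gamma(b-a)-8\sigma>0$. Hence $z_t>z_a$ implies $z_b>z_t$. ∎

## 3 Rounding for a matroid rank function

In this section the sides are known, and we prove Theorem 1.

**The constraint:** Let $c_t=ht+\Gamma_t$. For each $t\in[L]$, create a group $C_t$ of $c_t-c_{t-1}$ slots. Since $|C_t|\ge h-\gamma L\ge h/2$, we can give each pair of layer $t$ its own slot in $C_t$. The transversal matroid $\mathcal M$ has the following adjacencies.

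- An unpaired element of layer $t$ is adjacent to all of $C_1\cup\dots\cup C_t$.
- A paired element of layer $t$ is adjacent to all of $C_1\cup\dots\cup C_{t-1}$ and to the slot of its pair.

For $0\le t\le L$ define
$$D_t(S)=|S\cap A_t|+\pi_{t+1}(S)-c_t.$$

**Lemma 4.** *For every $S\subseteq N$, we have $|S|-r_{\mathcal M}(S)=\max_{0\le t\le L}D_t(S)$.*

*Proof.* We apply (2). Let $X$ consist of $S\cap A_t$ and the pairs of layer $t+1$ contained in $S$. It has $|S\cap A_t|+2\pi_{t+1}(S)$ elements and at most $c_t+\pi_{t+1}(S)$ adjacent slots. So the left side is at least $D_t(S)$.

Conversely, the empty set has deficiency $0\le D_0(S)$. Let $X\subseteq S$ be nonempty, and let $t$ be the last layer that it meets. If $X$ has an unpaired element in that layer, then it has $c_t$ adjacent slots, and its deficiency is at most $D_t(S)$. Otherwise it has $c_{t-1}$ adjacent slots plus one for each pair of layer $t$ that it meets. Its deficiency is then $|X\cap A_{t-1}|+\pi_t(X)-c_{t-1}\le D_{t-1}(S)$. ∎

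A side contains no pair and has $ht$ elements in $A_t$, so it is independent. There are $c_L=hL$ slots. Hence $B_1$ and $B_2$ are bases, and their average is $y=\mathbf{\frac12}$.

**The objective:** Let $\mathcal X$ be the laminar matroid with constraints
$$|S\cap(B_j\setminus A_t)|\le h(L-t)/2+\Gamma_t\qquad(j=1,2;\ 0\le t\le L),$$
and let $f=r_{\mathcal X}$. Writing $d_j(t)=|S\cap B_j\cap A_t|-ht/2$, we have
$$f(S)=hL+\sum_{j=1}^2\ \min_{0\le t\le L}\big(d_j(t)+\Gamma_t\big).\tag{5}$$

**Lemma 5.** *The point $y=\mathbf{\frac12}$ is optimal for the linear program, and $hL-h/400\le F(y)\le hL$.*

*Proof.* A set that takes half of each $N_t\cap B_j$ is independent in $\mathcal X$, and so is its complement. Thus $y\in P(\mathcal X)$. The solution $x=y$ has value $hL=r_{\mathcal M}(N)$, which no feasible solution exceeds.

Taking $t=0$ in (5) gives $f\le hL$. For a uniformly random set $S$, each sequence $d_j(t)$ is a martingale with $\mathbf E[d_j(L)^2]=hL/4$. Doob's $L^2$ inequality gives $\mathbf E[\max_t|d_j(t)|]\le\sqrt{hL}$. By (5), $F(y)\ge hL-2\sqrt{hL}$. Finally, $2\sqrt{hL}\le h/400$ because $h/L=25\gamma L\ge10^8$. ∎

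**Lemma 6.** *The oracle $r_{\mathcal M}$ has a surrogate in both settings. With known sides, so does $f$.*

*Proof.* Let $S$ be typical at stage $i<L/4$. For $i<t\le L-i-1$, the layers $t$ and $t+1$ are hidden, and
$$D_t(S)-D_{t-1}(S)+\Gamma_t-\Gamma_{t-1}=|S\cap N_t|-h+\pi_{t+1}(S)-\pi_t(S).$$
By (3), this is within $4\sigma$ of $(p_1+p_2-1)h$. Lemma 3 applies with $a=i$ and $b=L-i-1$. Therefore
$$r_{\mathcal M}(S)=|S|-\max\{D_t(S):t\le i\ \text{ or }\ t\ge L-i-1\}.\tag{6}$$
The terms with $t\le i$ depend only on the first $i+1$ layers. Since $|S\cap A_t|=|S|-|S\setminus A_t|$, the other terms depend only on the last $i+1$ layers. So the right side of (6), as a function of $S$, is determined by $\mathcal F_{i+1}$.

For $f$, apply Lemma 3 to $z_t=-d_j(t)-\Gamma_t$, with $a=i$, $b=L-i$ and $\theta=(1/2-p_j)h$. It shows that both minima in (5) can be restricted to $t\le i$ or $t\ge L-i$. The resulting function is determined by the exposed layers and the sides. ∎

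The next lemma shows that a set chosen without knowledge of the hidden layers falls short of the optimum.

**Lemma 7.** *If $S$ is independent in $\mathcal M$ and typical at some stage $k<L/4$, then $f(S)<hL-\Gamma$.*

*Proof.* Suppose that $f(S)\ge hL-\Gamma$. By (5),
$$d_1(t)+d_2(t')\ge-3\Gamma\qquad\text{for all }t,t'.\tag{7}$$
Independence gives $D_k(S)\le0$, and hence
$$d_1(k)+d_2(k)+\pi_{k+1}(S)\le\Gamma.\tag{8}$$
Combining (8) with (7) for $t=t'=k$, we get $\pi_{k+1}(S)\le4\Gamma=0.04h$.

Combining (8) with (7) for $(t,t')=(k+1,k)$, we get $d_1(k+1)-d_1(k)\ge-4\Gamma$. This says that $|S\cap N_{k+1}\cap B_1|\ge0.46h$, and the same holds for $B_2$ by symmetry. Layer $k+1$ is hidden and $\sigma\le h/2000$, so (3) gives $p_1,p_2\ge0.45$. By (3) again, $\pi_{k+1}(S)\ge0.45^2h/2-\sigma>0.1h$. This is a contradiction. ∎

*Proof of Theorem 1.* Run an algorithm with fewer than $L/4=\lfloor1/(2000\epsilon)\rfloor$ rounds on the random instance above. By Lemmas 2, 6 and 7, its output satisfies $f(S)<hL-h/100$ with probability at least $9/10$. Since always $f(S)\le hL$, we have $\mathbf E[f(S)]\le hL-0.009h$. The same bound then holds for some fixed bijection. On the other hand, Lemma 5 gives
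$$(1-\epsilon)F(y)\ge hL-h/400-\epsilon hL\ge hL-0.0045h.$$
So the algorithm fails on this instance. ∎

## 4 Testing a point and preserving its marginals

In this section the sides are unknown, and we prove Theorem 2. We change $\mathcal M$ in the middle so that $\mathbf{\frac12}$ becomes infeasible while typical sets keep their rank.

Let $m=L/2$. Define $\mathcal M^-$ in the same way as $\mathcal M$, with two changes:

- Move $2\Gamma$ slots, none of them the slot of a pair, from $C_m$ to $C_{m+1}$.
- Treat every element of layer $m+1$ as unpaired.

The first change is possible because $|C_m|=h+\gamma$. The proof of Lemma 4 applies to $\mathcal M^-$. It gives the same formula, except that $D_m$ is replaced by
$$D_m^-(S)=|S\cap A_m|-c_m+2\Gamma=D_m(S)-\pi_{m+1}(S)+2\Gamma.$$
Here $\pi_{m+1}$ still refers to the original pairs. Counting slots, we have
$$r_{\mathcal M}(A_m)\le hL/2+\Gamma,\qquad r_{\mathcal M^-}(A_m)\le hL/2-\Gamma,\qquad|A_m|=hL.\tag{9}$$

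**Lemma 8.** *With unknown sides, $r_{\mathcal M^-}(S)=r_{\mathcal M}(S)$ for every $S$ that is typical at some stage $i<L/4$.*

*Proof.* The index $m$ does not occur in (6), so the maximum of the $D_t(S)$ is attained at some $t\ne m$. It therefore suffices to show that $D_m^-(S)\le\max\{D_{m-1}(S),D_m(S)\}$. Note that layers $m$ and $m+1$ are hidden.

If $p_1+p_2\ge0.7$, then (4) gives $p_1,p_2\ge0.3$. Hence $\pi_{m+1}(S)\ge0.045h-\sigma\ge2\Gamma$, and $D_m^-(S)\le D_m(S)$. Otherwise,
$$D_m^-(S)-D_{m-1}(S)=|S\cap N_m|-\pi_m(S)-(h+\gamma)+2\Gamma\le0.7h+2\sigma-h+0.02h<0.\qquad∎$$

*Proof of Theorem 2.* Consider an algorithm with fewer than $L/4$ rounds.

(a) The ground set is the disjoint union of two bases of $\mathcal M$. Since $\epsilon hL/2\le h/1000<\Gamma$, (9) shows that $(1-\epsilon)\mathbf{\frac12}\notin P(\mathcal M^-)$. By Lemmas 6 and 8, the two rank oracles have a common surrogate. By Lemma 2, the runs on $\mathcal M$ and $\mathcal M^-$ with the same random bits coincide with probability at least $9/10$. The two acceptance probabilities thus differ by at most $1/10$, whereas success requires a difference of at least $1/3$.

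(b) Run the algorithm on $\mathcal M$. With probability at least $9/10$ its output $S$ is typical, and then $S$ is also independent in $\mathcal M^-$ by Lemma 8. By (9),
$$\mathbf E[|S\cap A_m|]\le hL/2-0.9\Gamma+0.1\Gamma<(1-\epsilon)hL/2.$$
So for some bijection, some $e\in A_m$ has $\Pr[e\in S]<(1-\epsilon)/2$. ∎

## 5 A nearly optimal algorithm for marginals

We now prove Theorem 3. We sample by running the greedy algorithm on randomly perturbed weights, and we find suitable weights by convex minimization. Combining random smoothing with an accelerated gradient method is a known idea [11]. For general convex functions the number of steps has a factor polynomial in the dimension. Here the exchange property removes that factor.

Let $\epsilon\le1/6$. We prove the guarantee $\Pr[e\in S]\ge(1-6\epsilon)y_e$, which suffices after rescaling $\epsilon$. For each element with $y_e<\epsilon/n$, we return $\{e\}$ with probability $y_e$. This set is independent whenever $y_e>0$. With the remaining probability, which is at least $1-\epsilon$, we delete these elements and proceed as below. From now on, $y_e\ge\epsilon/n$ for all $e\in N$. Put
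$$\tau=\ln(1/\epsilon),\qquad\Lambda=\ln(n^2/\epsilon),\qquad\mu=\epsilon^2/(2\Lambda).$$

**Perturbed greedy:** Let $R$ contain each $e$ independently with probability $1-\exp(-\tau y_e)\le\tau y_e$. Let the $\xi_e$ be independent and uniform in $[0,1]$. For $w\in\mathbb R^N$, let $I(w)$ be the independent subset of $R$ of maximum weight under $w+\xi$. It is unique with probability one. It can be found in one round: sort the elements of $R$ that have positive weight in decreasing order, and query the rank of every prefix.

Let $\Phi(w)$ be the expected weight of $I(w)$, and let $x_e(w)=\Pr[e\in I(w)]$. The function $\Phi$ is an expectation of maxima of affine functions, so it is convex. Uniqueness of $I(w)$ and dominated convergence give $\partial\Phi/\partial w_e=x_e(w)$.

**The convex program:** Give $\mathbb R^N$ the inner product $\langle u,v\rangle=\sum_ey_eu_ev_e$, with norm $\|\cdot\|$. We minimize
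$$\Psi(w)=\Phi(w)-(1-\epsilon)\sum_ey_ew_e+\frac\mu2\|w\|^2.$$
In this inner product the gradient of $\Psi$ has coordinates $x_e(w)/y_e-(1-\epsilon)+\mu w_e$. The function is $\mu$-strongly convex, so it has a unique minimizer $w^*$, and
$$x_e(w^*)=(1-\epsilon-\mu w^*_e)\,y_e.\tag{10}$$

The first lemma is the Poisson clock argument of [5, Lemma 5], run until time $\tau$.

**Lemma 9.** *For every $T\subseteq N$, we have $\mathbf E[r_{\mathcal M}(R\cap T)]\ge(1-\epsilon)y(T)$.*

*Proof.* Let each $e\in T$ arrive at an independent exponential time of rate $y_e$. Let $R_s$ be the set that has arrived by time $s$, and let $\phi(s)=\mathbf E[r_{\mathcal M}(R_s)]$. Since $y\in P(\mathcal M)$, we have $y(\mathrm{span}(R_s))\le r_{\mathcal M}(R_s)$. Hence
$$\phi'(s)=\mathbf E[y(T\setminus\mathrm{span}(R_s))]\ge y(T)-\phi(s).$$
It follows that $\phi(\tau)\ge(1-\exp(-\tau))y(T)$, and $R_\tau$ is distributed as $R\cap T$. ∎

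**Lemma 10.** *For every $e$, we have $x_e(w^*)\ge(1-3\epsilon)y_e$.*

*Proof.* For an integer $s\ge0$, let $T_s=\{e:w_e^*>s\}$. Fix $s\ge1$. The elements of $I(w^*)$ whose perturbed weight exceeds $s$ span $R\cap T_s$, and they all lie in $T_{s-1}$. Taking expectations, and using Lemma 9 and (10), we get
$$(1-\epsilon)y(T_s)\le\sum_{e\in T_{s-1}}x_e(w^*)\le\big(1-\epsilon-\mu(s-1)\big)\,y(T_{s-1}).$$
Thus $y(T_s)\le\exp(-\mu(s-1))\,y(T_{s-1})$, and by induction $y(T_s)\le n\exp(-\mu s(s-1)/2)$.

For $s=\lceil2\Lambda/\epsilon\rceil+1$ this is less than $n\exp(-\Lambda)=\epsilon/n$, so $T_s$ is empty. Hence $\mu w_e^*\le\mu(2\Lambda/\epsilon+2)\le2\epsilon$ for all $e$. The claim follows from (10). ∎

We call a convex function $\beta$*-smooth* if subtracting it from $\frac\beta2\|w\|^2$ leaves a convex function.

**Lemma 11.** *For all $w,w'$,*
$$\sum_e|x_e(w)-x_e(w')|\le2\tau\sum_ey_e|w_e-w'_e|.\tag{11}$$
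*Consequently $\Psi$ is $(2\tau+\mu)$-smooth.*

*Proof.* It suffices to prove (11) when $w$ and $w'$ differ in one coordinate $e$. Use the same $R$ and $\xi$ for both. If $e\notin R$, then $I(w)=I(w')$.

Otherwise, fix $R$ and all perturbations except $\xi_e$, and let $J$ be the greedy solution on $R-e$. If $J+e$ is independent, the optimum on $R$ changes from $J$ to $J+e$ as the weight of $e$ passes $0$. If not, let $e'$ be the lightest element other than $e$ in the circuit of $J+e$. The optimum then changes from $J$ to $J+e-e'$ as the weight of $e$ passes that of $e'$. In both cases there is one threshold, and it does not depend on $\xi_e$.

So $I(w)\ne I(w')$ with probability at most $\tau y_e|w_e-w'_e|$, and the two sets differ in at most two elements. This proves (11).

Now convolve $\Phi$ with a smooth probability density of compact support. The partial derivatives of the result still satisfy (11). Its Hessian $H$ is therefore symmetric with $\sum_{e'}|H_{ee'}|\le2\tau y_e$, and
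$$\sum_{e,e'}H_{ee'}v_ev_{e'}\le\sum_{e,e'}|H_{ee'}|\,\frac{v_e^2+v_{e'}^2}2\le2\tau\|v\|^2.$$
Shrinking the support to a point shows that $\Phi$ is $2\tau$-smooth. ∎

We need a standard fact about Nesterov's method [16] with inexact gradients; compare [17]. Appendix A contains a proof.

**Lemma 12.** *Let $\Psi$ be $\mu$-strongly convex and $\beta$-smooth, with minimizer $w^*$. From $k$ successive evaluations of $\nabla\Psi$, each with an error of norm at most $\eta$, one can compute a point $v$ with*
$$\|v-w^*\|\le\sqrt{2\beta/\mu}\;\exp\!\big(-\tfrac k2\sqrt{\mu/\beta}\big)\,\|w^*\|+3\eta/\mu.$$

*Proof of Theorem 3.* Take $\beta=2\tau+\mu$, so that $\sqrt{\beta/\mu}=O(\Lambda/\epsilon)$. Every coordinate of $\nabla\Psi(0)$ has absolute value at most $\tau$. Hence $\|w^*\|\le\|\nabla\Psi(0)\|/\mu\le\tau\sqrt n/\mu$. By Lemma 12, with $k=O(\Lambda^2/\epsilon)$ and $\eta=1/\mathrm{poly}(n/\epsilon)$ we obtain a point $v$ with
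$$\|v-w^*\|\le\epsilon^2/(2\tau n^{3/2}).$$

To evaluate a gradient at $w$, we estimate $x(w)$ from independent samples of $I(w)$, all computed in the same round. An error of at most $\rho$ in every $x_e(w)$ causes a gradient error of norm at most $\rho n/\sqrt\epsilon$. By Hoeffding's inequality, $\mathrm{poly}(n/\epsilon)$ samples per round make all $k$ errors at most $\eta$, with probability at least $1-\epsilon$.

On this event, (11) and the Cauchy–Schwarz inequality give
$$|x_e(v)-x_e(w^*)|\le2\tau\sqrt n\,\|v-w^*\|\le\epsilon^2/n\le\epsilon y_e.$$
We return a fresh sample of $I(v)$. By Lemma 10, and allowing for the initial treatment of small coordinates, it contains $e$ with probability at least $(1-\epsilon)^2(1-4\epsilon)y_e\ge(1-6\epsilon)y_e$. The number of rounds is $k+1$. ∎

The same number of rounds suffices for task (a) of Theorem 2. Run the algorithm for $y=\mathbf{\frac12}$ with accuracy $\epsilon/2$, polynomially many times in parallel. Accept if every element appears in at least a $(1-\epsilon)/2$ fraction of the outputs. This happens with high probability if $y\in P(\mathcal M)$. The outputs are greedy solutions and so are independent in any case. Acceptance therefore certifies that $(1-\epsilon)y\in P(\mathcal M)$.

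## 6 Membership oracles

Here we combine our pairs with the increasing capacities used in [14].

*Proof of Theorem 4.* Let $n$ be large and take $\epsilon=(d\ln n/n)^{1/3}$, so that $\exp(\epsilon^3n)=n^d$. Use the ground set of Section 2 with unknown sides. Declare $S$ independent if
$$\pi_t(S)\le5\sigma t\qquad\text{for all }t\in[L].$$
The number $5\sigma=\gamma L/4$ is an integer. These constraints define a transversal matroid: give each pair and each unpaired element a private slot, and give layer $t$ another $5\sigma t$ slots shared by its elements. Both sides are independent, so $\mathbf{\frac12}$ lies in the matroid polytope.

Let $S$ be typical at stage $i$. Then $\pi_t(S)\le\pi_{i+1}(S)+2\sigma$ for every hidden $t$. So the constraint of layer $i+1$ implies those of the other hidden layers. Checking only the layers exposed at stage $i+1$ therefore gives a surrogate for the membership oracle.

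Suppose that the algorithm uses $k$ rounds, where $k+1\le\alpha^2L/16$. By Lemma 2, its output $S$ is typical at stage $k$ with probability at least $9/10$. If $S$ is also independent, then $p_1p_2h/2\le\pi_{k+1}(S)+\sigma\le6\sigma(k+1)$. For $p=(p_1+p_2)/2$, condition (4) gives
$$p^2=p_1p_2+\frac{(p_1-p_2)^2}4\le\frac{12(k+1)}{500L}+\frac1{400L^2}\le\frac{k+1}{40L}\le\frac{\alpha^2}{640}.$$
The exposed layers contain $4hk$ elements. Hence $|S|\le4hk+2hLp<\alpha hL=\alpha|N|/2$. A successful algorithm thus needs more than $\alpha^2L/16-1=\Omega((n/\log n)^{1/3})$ rounds. ∎

## 7 Conclusions

With polynomially many rank queries, no rounding procedure matches the guarantee of pipage or swap rounding in $o((n/\log n)^{1/3})$ rounds. For preserving marginals within $1-\epsilon$, the number of rounds is $1/\epsilon$ up to logarithmic factors, for all $\epsilon$ from a small constant down to a constant times $(\log n/n)^{1/3}$.

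Two gaps remain. Theorem 3 controls only marginals, and hence only linear objectives. We have not shown that $\tilde O(1/\epsilon)$ rounds suffice to reach $(1-\epsilon)F(y)$ for submodular $f$. We also do not know the right exponent of $n$ for lossless rounding. Our construction stops at $1/3$ because $L$ layers need about $L^2$ elements each before the concavity of $\Gamma_t$ outweighs the sampling error.

Our lower bounds concern the loss in the rounding step. They do not exclude a $(1-1/e-\epsilon)$-approximation in polylogarithmically many rounds of rank and value queries for fixed $\epsilon$.

## A Accelerated descent with inexact gradients

We prove Lemma 12 by the usual potential argument (see [3]), keeping track of the errors. Let $\lambda=\sqrt{\mu/\beta}$, and shift $\Psi$ so that $\Psi(w^*)=0$. Start from $u=v=0$. An exact step computes
$$z=\frac{u+\lambda v}{1+\lambda},\qquad g=\nabla\Psi(z),\qquad u'=z-\frac g\beta,\qquad v'=(1-\lambda)v+\lambda z-\frac\lambda\mu g.$$
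Define $V(u,v)=\Psi(u)+\frac\mu2\|v-w^*\|^2$.

**An exact step:** Put $q=(1-\lambda)(v-w^*)+\lambda(z-w^*)$. Smoothness and expansion of the square give
$$\Psi(u')\le\Psi(z)-\frac{\|g\|^2}{2\beta},\qquad\frac\mu2\|v'-w^*\|^2=\frac\mu2\|q\|^2-\lambda\langle g,q\rangle+\frac{\|g\|^2}{2\beta}.$$
Since $\lambda(v-z)=z-u$, we have $\lambda q=(1-\lambda)(z-u)+\lambda(z-w^*)$. Convexity between $z$ and $u$, and strong convexity between $z$ and $w^*$, then give
$$\Psi(z)-\lambda\langle g,q\rangle\le(1-\lambda)\Psi(u)-\frac{\lambda\mu}2\|z-w^*\|^2.$$
Finally, $\|q\|^2\le(1-\lambda)\|v-w^*\|^2+\lambda\|z-w^*\|^2$. Together these bounds yield $V(u',v')\le(1-\lambda)V(u,v)$.

**The effect of an error:** Smoothness implies $\|\nabla\Psi\|^2\le2\beta\Psi$, and hence
$$\Psi(u+\delta)\le\big(\sqrt{\Psi(u)}+\sqrt{\beta/2}\,\|\delta\|\big)^2$$
for all $u$ and $\delta$. An error of norm at most $\eta$ in $g$ moves $u'$ by at most $\eta/\beta$ and $v'$ by at most $\eta/\sqrt{\mu\beta}$. Each of $\sqrt{\Psi(u')}$ and $\sqrt{\mu/2}\,\|v'-w^*\|$ therefore grows by at most $\eta/\sqrt{2\beta}$. So the potential $V_k$ after $k$ inexact steps satisfies
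$$\sqrt{V_{k+1}}\le(1-\lambda/2)\sqrt{V_k}+\eta/\sqrt\beta.$$
Since $V_0\le\beta\|w^*\|^2$, we obtain
$$\sqrt{V_k}\le\exp(-k\lambda/2)\sqrt\beta\,\|w^*\|+2\eta/\sqrt\mu.$$
The lemma follows from $\|v-w^*\|\le\sqrt{2V_k/\mu}$. ∎
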